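# Perfectly Private Matrix-Vector Multiplication on Compressed Shares with Two Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chief stores a private sparse matrix $\mathbf A\in\mathbb F_q^{m\times n}$ with two non-communicating clusters of workers and later requests products with public vectors. The standard perfectly private solutions either give each cluster a dense matrix or download a constant fraction of $\mathbf A$ per product. Sparse one-time pads avoid both costs but leak information. We show that all three drawbacks can be avoided if the tasks may be arbitrary strings and decoding may be nonlinear. The results are asymptotic, for a fixed field, i.i.d. entries of fixed sparsity and vanishing failure probability.

Fix $0<\gamma<1$. For $n=m^{\Theta(1)}$, each cluster learns nothing, stores the optimal $(1+o(1))H(\mathbf A)$ symbols and returns $O(mn/(\ln m)^{1-\gamma})$ symbols per product. For very tall matrices, with $n\to\infty$ and $n\le(\ln m)^{1-\gamma}$, it returns $(1+\nu+o(1))m$ symbols and stores $(1+1/\nu+o(1))H(\mathbf A)$, for any fixed $\nu>0$. We also prove a lower bound for decoders that are additive up to a correction of entropy $\nu m$, $\nu<1$. In that class, the latter storage is optimal within a factor $4/(1-\nu)$ as the sparsity level tends to one.

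## I. Introduction

Iterative learning algorithms multiply one data matrix by many vectors. When the matrix is large, its owner, the chief, hands it to external workers. The data are often both sensitive and sparse. Masking them with a uniform random matrix protects them, but the workers must then store and process a dense matrix.

Xhemrishi, Bitar and Wachter-Zeh [1] studied this conflict for two non-communicating clusters. Their chief sends $\mathbf A+\mathbf R$ to one cluster and $\mathbf R$ to the other, and draws $\mathbf R$ so that both matrices are sparse. The first cluster learns nothing. The second, if all its workers collude, learns a constant fraction of the entropy of $\mathbf A$.

One could instead compress $\mathbf A$ before masking it. The shares are then short and perfectly private, but the workers can no longer multiply them by a vector, so the chief fetches the whole matrix for each product. We ask whether two clusters can do useful work on short, perfectly private shares.

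*Related work:* The pads of [1] were applied to storage in [2] and extended and optimized in [3], [4]. A related masking scheme appears in [5]. For shares of this padded form, perfect privacy forces a uniform pad [4, Lemma 1]. Information-theoretic distributed point functions [6] give short shares of sparse vectors, but need at least three servers. Without privacy, the Four Russians method [7], [8] saves logarithmic factors in matrix-vector multiplication by storing tables much larger than the matrix. Lower bounds for data structures with little redundancy are proved in [9].

Our parities use the cancellation principle of coded caching [10], [11]. Similar shifted sums occur in zigzag codes [12]. Coded caching was connected to Ruzsa–Szemerédi graphs in [13], and our Lemma 1 adapts the construction of such graphs from nearly orthogonal vectors by Fischer et al. [14]. The new step is to let the possible queries play the role of the users. The cache of a user becomes the small part of $\mathbf A$ that the chief fetches in compressed form.

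*Contributions and organization:* Section II gives the model. Section III constructs a few parities from which any product can be recovered after reading a small part of the matrix. Section IV turns them into a perfectly private scheme. The table lists leading-order costs per cluster for i.i.d. entries of fixed entropy $h<1$ over a fixed field.

| Scheme | Storage | Download | Leakage |
|---|---|---|---|
| Uniform pad | $mn$ | $m$ | $0$ |
| Compress, then pad | $hmn$ | $hmn$ | $0$ |
| Sparse pads [1]–[4] | $cmn$, $c<1$ | $m$ | $\Theta(mn)$ |
| Corollary 1, $n=m^{\Theta(1)}$ | $hmn$ | $O(mn/(\ln m)^{1-\gamma})$ | $0$ |
| Corollary 2, $1\ll n\le(\ln m)^{1-\gamma}$ | $(1+1/\nu)hmn$ | $(1+\nu)m$ | $0$ |

Section V shows that a non-additive correction is necessary. It also shows that, for very sparse matrices, storage must grow in inverse proportion to the size of this correction.

The construction needs very large $m$, and we do not claim a practical speed-up. In Corollary 2 the chief saves storage and communication but not arithmetic.

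## II. Preliminaries

*Notation:* Bold letters denote matrices and vectors, and $[w]=\{1,\dots,w\}$. Entropy $H$, mutual information $I$ and $\log$ are taken to base $q$.

*System model:* As in [1], the entries of $\mathbf A\in\mathbb F_q^{m\times n}$ are independent. Each is zero with probability $s\in(1/q,1)$, the sparsity level, and is otherwise uniform on $\mathbb F_q^*$. We fix $q$ and $s$ and write $h$ for the entropy of one entry. A scheme has three parts.

1. *Encoding:* The chief maps $\mathbf A$ at random to two tasks $\mathbf T^u,\mathbf T^t\in\mathbb F_q^M$, for the untrusted and the partly trusted cluster. It keeps nothing. We call $M$ the storage.
2. *Computation:* Given a public $\mathbf x\in\mathbb F_q^n$, each cluster returns at most $D$ symbols that depend only on its task and $\mathbf x$. We call $D$ the download.
3. *Decoding:* The chief computes an output from $\mathbf x$ and the two answers. With probability $1-o(1)$, the output must equal $\mathbf A\mathbf x$ for all $\mathbf x$ simultaneously.

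We always require $I(\mathbf A;\mathbf T^u)=0$. The leakage is $\varepsilon=I(\mathbf A;\mathbf T^t)$, and the scheme is *perfectly private* if $\varepsilon=0$. Thus all workers within either cluster may collude.

Storage replaces the sparsity of the tasks as the measure of cost. This is a relaxation of the model of [1], whose sparse tasks can be compressed to their entropy.

Querying the unit vectors shows that the two tasks determine $\mathbf A$ with probability $1-o(1)$. By Fano's inequality, every scheme satisfies

$$M\ge I(\mathbf A;\mathbf T^t\mid\mathbf T^u)=I(\mathbf A;\mathbf T^t,\mathbf T^u)\ge(h-o(1))mn.\tag{1}$$

## III. Trading Redundancy for Access

Consider a block of $\ell$ columns, for which there are $K=q^\ell$ possible queries. Storing every answer costs $K$ symbols per row. We instead add up the answers to different queries on different rows. The rows are arranged so that, for any one query, all unwanted terms come from a small set of rows.

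**Lemma 1.** *Let $K\ge2$, $r\ge3$ and $k\ge1$ be integers. Put*

$$d=\lceil4r^4\ln K\rceil,\qquad \mathcal G=(\mathbb Z_{rd}^{\,d})^k,\qquad \Lambda=\{0,\dots,r-1\}^k.$$

*There exist shifts $t_{\lambda,\xi}\in\mathcal G$ and sets $\mathcal C_\xi\subseteq\mathcal G$, for $\lambda\in\Lambda$ and $\xi\in[K]$, with two properties. First, $|\mathcal C_\xi|\le(r-2)^{-k}|\mathcal G|$. Second, for every $\xi$ and every $v\in\mathcal G$, some $\lambda=\lambda(\xi,v)$ satisfies*

$$v-t_{\lambda,\xi}+t_{\lambda,\xi'}\in\mathcal C_\xi\qquad\text{for all }\xi'\ne\xi.\tag{2}$$

**Remark 1.** A simpler solution of (2) takes the group $\mathbb Z_r^K$, the shifts $\lambda\mathbf e_\xi$, the sets $\{v:v_\xi=0\}$ and $\lambda(\xi,v)=v_\xi$. It needs a number of rows doubly exponential in $\ell$. Replacing the unit vectors by nearly orthogonal vectors removes one exponential.

*Proof of Lemma 1.* Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $\{\pm1\}^d$. By Hoeffding's inequality, a given pair violates

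$$|\langle\theta_\xi,\theta_{\xi'}\rangle|\le d/r^2\tag{3}$$

with probability at most $2e^{-d/(2r^4)}\le2K^{-2}$. There are fewer than $K^2/2$ pairs, so we can fix vectors satisfying (3) for all $\xi\ne\xi'$.

Suppose first that $k=1$. Set $t_{\lambda,\xi}=\lambda\theta_\xi$. Let $\mathcal C_\xi$ consist of those $v$ for which $\langle v,\theta_\xi\rangle$ is congruent modulo $rd$ to an integer in $[-d/r,\,d-1+d/r]$. The map $v\mapsto\langle v,\theta_\xi\rangle$ is a surjective homomorphism onto $\mathbb Z_{rd}$. Hence

$$\frac{|\mathcal C_\xi|}{|\mathcal G|}\le\frac{d+2d/r}{rd}=\frac{r+2}{r^2}\le\frac1{r-2}.$$

Given $v$, write $\langle v,\theta_\xi\rangle\equiv\lambda d+e$ with $0\le\lambda<r$ and $0\le e<d$. Since $\langle\theta_\xi,\theta_\xi\rangle=d$,

$$\langle v-\lambda\theta_\xi+\lambda\theta_{\xi'},\theta_\xi\rangle\equiv e+\lambda\langle\theta_{\xi'},\theta_\xi\rangle.$$

By (3), the last term has absolute value at most $d/r$. This proves (2).

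For general $k$, use the shifts $(\lambda_1\theta_\xi,\dots,\lambda_k\theta_\xi)$ and the $k$-th Cartesian powers of the sets above. Choose $\lambda_i$ separately in each factor. ∎

*Shifted parities:* Identify $[K]$ with $\mathbb F_q^\ell$. For a block with rows $\mathbf a_v\in\mathbb F_q^\ell$, $v\in\mathcal G$, define

$$P(\lambda,c)=\sum_{\xi\in\mathbb F_q^\ell}\mathbf a_{c+t_{\lambda,\xi}}\cdot\xi,\qquad\lambda\in\Lambda,\ c\in\mathcal G.\tag{4}$$

There are $r^k$ parities per row, however large $\ell$ is. Isolating one term of (4) gives the identity on which the scheme rests.

**Observation 1.** *For every query $\xi$ and row $v$, with $\lambda=\lambda(\xi,v)$,*

$$\mathbf a_v\cdot\xi=P(\lambda,v-t_{\lambda,\xi})-\sum_{\xi'\ne\xi}\mathbf a_{v-t_{\lambda,\xi}+t_{\lambda,\xi'}}\cdot\xi'.\tag{5}$$

*By (2), every row in the last sum is indexed by an element of $\mathcal C_\xi$.*

The product of the block with $\xi$ is therefore determined by one parity per row and at most a fraction $(r-2)^{-k}$ of the rows. The same rows serve all outputs.

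## IV. Coded Computing with Storage and Privacy Guarantees

### A. Task creation and distribution

Assume for now that $m=w|\mathcal G|$ and that $\ell$ divides $n$. Index the rows of $\mathbf A$ by $(i,v)\in[w]\times\mathcal G$, and split the columns into $n/\ell$ blocks. Let $\mathbf a^b_{i,v}\in\mathbb F_q^\ell$ be the segment of row $(i,v)$ in block $b$.

The chief forms a string $\mathbf E$ with two parts.

1. *Parities:* For every $b$ and $i$, it lists the parities $P^b_i(\lambda,c)$ of the block $(\mathbf a^b_{i,v})_{v\in\mathcal G}$.
2. *Cells:* Each segment $\mathbf a$ is encoded by a $q$-ary prefix code with length $\lceil-\log\Pr\{\mathbf a\}\rceil$. Cell $(b,v)$ is the concatenation of the codewords of $\mathbf a^b_{1,v},\dots,\mathbf a^b_{w,v}$, padded or truncated to $\lceil w(\ell h+2)\rceil$ symbols.

The length and layout of $\mathbf E$ do not depend on $\mathbf A$. The chief draws $\mathbf T^u$ uniformly and independently of $\mathbf E$, and sets $\mathbf T^t=\mathbf E-\mathbf T^u$.

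Let $\mathbf x=(\xi_1,\dots,\xi_{n/\ell})$ be a query, and write $\lambda_b=\lambda(\xi_b,v)$. For every row $(i,v)$, each cluster adds the relevant symbols of its task and returns its share of

$$\sum_b P^b_i(\lambda_b,v-t_{\lambda_b,\xi_b}).\tag{6}$$

It also returns its shares of the cells $(b,v)$ with $v\in\mathcal C_{\xi_b}$.

### B. Analysis of the scheme

Operations below are field operations and symbol look-ups. The public index tables and the prefix code are precomputed.

**Theorem 1.** *Fix $q$, $s$ and $\gamma\in(0,1)$. Let $m\to\infty$ with $n\le m^{O(1)}$. Choose an integer $\ell\le(\ln m)^{1-\gamma}$ such that $\ell=n$ or $\ell=o(n)$. Choose $\sigma>0$ with $\sigma=O(1)$ and $\sigma\ell\to\infty$. Then there is a perfectly private scheme with*

$$M=(1+o(1))(h+\sigma)mn,\qquad D\le m+(1+o(1))\frac{hmn}{\sigma\ell}.$$

*Per product, each cluster performs $O(mn/(\sigma\ell))$ operations, and the chief performs $O(mn/(\sigma\ell)+q^{2\ell}\ell m)$.*

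*Proof.* *Parameters:* Apply Lemma 1 with $K=q^\ell$, $k=\lceil4/\gamma\rceil$ and $r=\lceil(\sigma\ell)^{1/k}\rceil$. Since $k$ is fixed and $r\to\infty$,

$$r^k=(1+o(1))\sigma\ell,\qquad\tau:=(r-2)^{-k}=\frac{1+o(1)}{\sigma\ell}.$$

Moreover $d=O(r^4\ell)=O(\ell^{1+\gamma})$, so

$$\ln|\mathcal G|=kd\ln(rd)=O\big((\ln m)^{1-\gamma^2}\ln\ln m\big)=o(\ln m).$$

To meet the divisibility conditions, append rows and columns of fresh entries with the same distribution, and append zeros to $\mathbf x$. This changes $m$ and $n$ by factors $1+o(1)$. The sums (6) for the added rows need not be sent. We have $w=m^{1-o(1)}$.

*Privacy:* For every value of $\mathbf A$, each task on its own is uniform on $\mathbb F_q^M$. This remains true when a cell is truncated. The clusters receive nothing else except public vectors.

*Storage:* The parities occupy $r^kmn/\ell=(1+o(1))\sigma mn$ symbols. Since $\ell\to\infty$, the cells occupy

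$$\frac n\ell\,|\mathcal G|\,\lceil w(\ell h+2)\rceil=(1+o(1))hmn$$

symbols.

*Download and workload:* An answer consists of $m$ sums and at most a fraction $\tau$ of the cells, which gives the bound on $D$. The sums take $O(mn/\ell)$ operations, and copying the cells takes $O(\tau mn)$.

*Failure probability:* The $w$ codeword lengths in a cell are independent and have mean less than $\ell h+1$. They are at most $C\ell$, where $C$ depends only on $q$ and $s$. By Hoeffding's inequality, a given cell is truncated with probability at most $\exp(-2w/(C\ell)^2)$. There are $m^{O(1)}$ cells, so with probability $1-o(1)$ none is truncated. This event does not depend on $\mathbf x$.

*Decoding:* Suppose that no cell is truncated. Adding the two answers gives the sums (6) and the requested cells. The chief decompresses these cells. For each $\xi$ that occurs in $\mathbf x$, it then forms

$$\mathbf z^\xi_{i,v}=\sum_{b:\,\xi_b=\xi}\mathbf a^b_{i,v},\qquad i\in[w],\ v\in\mathcal C_\xi.$$

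These steps take $O(m+\tau mn)$ operations. Summing (5) over the column blocks shows that entry $(i,v)$ of $\mathbf A\mathbf x$ equals (6) minus

$$\sum_{\xi}\ \sum_{\xi'\ne\xi}\mathbf z^\xi_{i,\;v-t_{\lambda(\xi,v),\xi}+t_{\lambda(\xi,v),\xi'}}\cdot\xi',\tag{7}$$

where $\xi$ ranges over the values occurring in $\mathbf x$. By (2), the chief knows every vector in (7). Evaluating (7) for all rows takes $O(K^2\ell m)$ operations. ∎

**Corollary 1.** *Fix $q$, $s$ and $\gamma\in(0,1)$, and let $n=m^{\Theta(1)}$. There is a perfectly private scheme with $M=(h+o(1))mn$, which is optimal by (1). Its download and the number of operations of every party per product are $O(mn/(\ln m)^{1-\gamma})$.*

*Proof.* Apply Theorem 1 with $\gamma/2$ in place of $\gamma$, with $\ell=\lfloor(\ln m)^{1-\gamma/2}\rfloor$ and with $\sigma=(\ln m)^{-\gamma/2}$. Then $q^{2\ell}\ell=m^{o(1)}$, so the second term in the chief's cost is negligible. ∎

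**Corollary 2.** *Fix $q$, $s$, $\gamma\in(0,1)$ and $\nu>0$. If $n\to\infty$ and $n\le(\ln m)^{1-\gamma}$, there is a perfectly private scheme with*

$$M=(1+1/\nu+o(1))\,hmn,\qquad D\le(1+\nu+o(1))\,m.$$

*Proof.* Take $\ell=n$ and $\sigma=h/\nu$ in Theorem 1. ∎

For the parameters $q=256$ and $s=0.93$ used in [1], we have $h\approx0.116$. With $\nu=1/2$, Corollary 2 gives asymptotic storage about $0.35\,mn$, download $1.5\,m$ and no leakage. The pad of [1] whose untrusted task has the same entropy has sparsity about $0.75$. It has download $m$, but reveals about $53\%$ of $H(\mathbf A)$ to a fully colluding second cluster.

**Remark 2 (Stragglers).** Suppose the clusters have fixed sizes $N_1$ and $N_2$. Split the rows of $\mathbf A$ into $N_1N_2$ parts and encode each part separately. Group the shares into $N_1$ tasks for the first cluster and $N_2$ for the second, and replicate them by the cyclic assignment of [1]. Decoding needs one answer to each task, so the full and partial straggler thresholds of [1, Theorem 1] still hold. As in [1], storage is multiplied by the number of layers. The leakage remains zero.

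## V. A Lower Bound on the Storage

The decoder of [1] combines two locally computed vectors by subtraction. Ours adds two such vectors and then applies the correction (7). We now show that the size of this correction controls the storage.

**Definition 1.** A scheme has *correction rate* at most $\nu$ if, for every $\mathbf x$, there are maps $f_{\mathbf x},g_{\mathbf x}:\mathbb F_q^M\to\mathbb F_q^m$ such that

$$H\big(\mathbf A\mathbf x-f_{\mathbf x}(\mathbf T^u)-g_{\mathbf x}(\mathbf T^t)\big)\le\nu m.$$

The encoder and the two maps are unrestricted. Any decoder that is linear in the answers has correction rate $o(1)$. The scheme of Corollary 2 has correction rate at most $\nu+o(1)$. Indeed, outside an event of probability $o(1)$, the correction (7) is a function of at most $(\nu+o(1))m$ cell symbols.

Let $h_j$ be the entropy of a sum of $j$ independent entries of $\mathbf A$. This sum is zero with probability

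$$\frac1q+\Big(1-\frac1q\Big)\Big(\frac{sq-1}{q-1}\Big)^j$$

and is otherwise uniform on $\mathbb F_q^*$. Hence $h_j\to1$ as $j\to\infty$. For fixed $j$, we have $h_j/h\to j$ as $s\to1$.

**Theorem 2.** *Consider a scheme with leakage $\varepsilon$ and correction rate at most $\nu$. For every integer $j\ge1$,*

$$M+j\varepsilon\ \ge\ (1-j\nu)\,h_j\,mn-C_q\,m\sqrt n,$$

*where $C_q$ depends only on $q$.*

*Proof.* *Choice of the queries:* Let $\mathbf a$ be a sum of $j$ independent rows distributed like those of $\mathbf A$, and let $p$ be its PMF. Put $\kappa=\lfloor nh_j\rfloor$ and draw $\mathbf X\in\mathbb F_q^{n\times\kappa}$ uniformly. Two distinct row vectors have the same product with $\mathbf X$ with probability $q^{-\kappa}$. Jensen's inequality therefore gives

$$
\begin{aligned}
H(\mathbf a\mathbf X\mid\mathbf X)&\ge\mathbb E\big[-\log(p(\mathbf a)+q^{-\kappa})\big]\\
&\ge\mathbb E\min\{-\log p(\mathbf a),\kappa\}-1\\
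&\ge\kappa-1-\mathbb E\big|-\log p(\mathbf a)-nh_j\big|.
\end{aligned}
$$

The variable $-\log p(\mathbf a)$ is a sum of $n$ independent terms, each with mean $h_j$ and with variance bounded in terms of $q$. We can thus fix $\mathbf X$ such that

$$H(\mathbf a\mathbf X)\ge nh_j-C_q\sqrt n.\tag{8}$$

*One copy of the data:* Let $\mathbf F$ and $\mathbf G$ have columns $f_{\mathbf x}(\mathbf T^u)$ and $g_{\mathbf x}(\mathbf T^t)$, where $\mathbf x$ runs through the columns of $\mathbf X$. Put $\mathbf Y=\mathbf A\mathbf X$ and $\mathbf Z=\mathbf Y-\mathbf F-\mathbf G$. Then $H(\mathbf Z)\le\kappa\nu m$. Since $\mathbf F$ is independent of $\mathbf A$,

$$H(\mathbf Y-\mathbf F)-H(\mathbf F)=I(\mathbf A;\mathbf G+\mathbf Z)\le I(\mathbf A;\mathbf T^t)+H(\mathbf Z)\le\varepsilon+\kappa\nu m.\tag{9}$$

*Several copies:* We use the entropy-increment argument of Kaimanovich and Vershik [15]. Let $\mathbf Y_1,\dots,\mathbf Y_j$ be independent copies of $\mathbf Y$, independent of $\mathbf F$. Set $\mathbf W_i=\mathbf Y_1+\dots+\mathbf Y_i-\mathbf F$, with $\mathbf W_0=-\mathbf F$. By data processing,

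$$H(\mathbf W_i)-H(\mathbf W_{i-1})=I(\mathbf Y_i;\mathbf W_i)\le I(\mathbf Y_i;\mathbf Y_i-\mathbf F)=H(\mathbf Y-\mathbf F)-H(\mathbf F).$$

Summing over $i$, and using (9) and $H(\mathbf F)\le M$, yields

$$H(\mathbf Y_1+\dots+\mathbf Y_j)\le H(\mathbf W_j)\le M+j(\varepsilon+\kappa\nu m).$$

The matrix on the left has $m$ independent rows distributed as $\mathbf a\mathbf X$. The theorem follows from (8) and $\kappa\le nh_j$. ∎

**Corollary 3.** *Let $n\to\infty$.*

1. *A scheme with correction rate $o(1)$ and leakage $o(mn)$ has $M\ge(1-o(1))mn$.*
2. *Fix $\gamma,\nu\in(0,1)$ and let $n\le(\ln m)^{1-\gamma}$. Let $\mu$ be the least asymptotic value of $M/H(\mathbf A)$ among perfectly private schemes with correction rate at most $\nu+o(1)$. Then*

$$\frac{1-\nu^2}{4\nu}-\eta(s)\ \le\ \mu\ \le\ \frac{1+\nu}{\nu},$$

*where $\eta(s)\to0$ as $s\to1$ with $q$ and $\nu$ fixed.*

*Proof.* For the first claim, Theorem 2 gives $\liminf M/(mn)\ge h_j$ for every $j$, and $h_j\to1$.

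For the second, the upper bound is Corollary 2. For the lower bound, let $j\ge1$ be an integer nearest to $1/(2\nu)$. Theorem 2 gives $\mu\ge(1-j\nu)h_j/h$. As $s\to1$, the right side tends to

$$j(1-j\nu)=\frac1{4\nu}-\nu\Big(j-\frac1{2\nu}\Big)^2\ge\frac{1-\nu^2}{4\nu}.\qquad∎$$

## VI. Conclusion and Future Directions

For two clusters and i.i.d. sparse data, perfect privacy forces incompressible tasks when decoding is linear. A nonlinear correction removes this obstacle. When $m$ and $n$ are polynomially related, each cluster can store asymptotically no more than the entropy of the matrix and read a vanishing fraction of its task per product. For very tall matrices, the download can be brought within a factor $1+\nu+o(1)$ of that of [1].

For square matrices our saving in download is only nearly logarithmic. We do not know whether download $O(m)$ is compatible with perfect privacy and storage $cmn$ for some $c<1$. The bound in Corollary 3 concerns the correction rate, and it remains open whether an analogous bound holds in terms of the download for arbitrary decoders.
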